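\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tCO}{\widetilde{\mathcal{O}}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Thermal shadow tomography below the shot-noise limit:\\
tight sample bounds for low-entropy Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

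\begin{abstract}
Chen and Gily\'en showed that, with black-box Hamiltonian evolution, $\Theta(\log(M)/\eps^2)$ Gibbs samples are needed in the worst case to estimate $M$ bounded observables to precision $\eps$. We determine how far this drops when the Gibbs state is promised to have all but $\tau$ of its weight on $r$ eigenstates. We give a polynomial-time protocol that uses $\CO(r/\eps+\tau\log(M)/\eps^2)$ samples. If $\tau$ is below a small multiple of $\eps$, it uses only $\CO(r/\eps)$, whatever the number of observables. No spectral gap or mixing assumption is made. For $r\ge2$ and enough qubits, these bounds are optimal up to constants until they reach $\log(M)/\eps^2$, even when exponentially long black-box evolution is allowed, except possibly when $\tau=\Theta(\eps)$. With single-copy measurements, $r/\eps$ becomes $r^2/\eps$, which is optimal for $\eps\le 1/r^2$. For a gapped $r$-fold degenerate ground space, arbitrarily fine precision costs $\Theta(r^2)$ samples, or $\Theta(r^4)$ with single-copy measurements.
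\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Preparing a Gibbs state can be far more expensive than evolving under its Hamiltonian, particularly at low temperature. It is therefore worth spending polynomial evolution time to save samples. Two results show how much can be saved. For a unique gapped ground state, one copy yields any number of expectation values to any precision~\cite{FGH,CK}. For an arbitrary Gibbs state, Chen and Gily\'en~\cite{CG} estimate $M$ observables to precision $\eps$ from $\CO(\log(M)/\eps^2)$ copies, and they prove a matching black-box lower bound.

These results leave open what happens in between. With just two thermally populated states, one copy no longer suffices. One might expect shot noise to force $1/\eps^2$ samples from that point on. Yet the hard instances of~\cite{CG} populate at least of order $\log^2(M)/\eps^4$ states, so they say nothing about a colder system.

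We show that shot noise can be avoided, and we find the rate that replaces it. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of the Gibbs state. The number of samples is governed by
\begin{align}\label{eq:formula}
\sum_j\min\left\{\frac{p_j\log_2(2M)}{\eps^2},\ \frac1\eps\right\}.
\end{align}
Taking the first entry of each minimum gives the bound of~\cite{CG}. The second entry says that no eigenstate costs more than $1/\eps$ samples. Given an upper bound on~\eqref{eq:formula}, our protocol is:
\begin{itemize}
\item \textbf{Sample optimal.} It uses that many samples up to a constant factor. For every value of the bound between $3/\eps$ and $\log_2(2M)/\eps^2$, no efficient black-box protocol uses asymptotically fewer.
\item \textbf{Polynomial time.} Its evolution time is $\beta$ times a polynomial in $M$, $1/\eps$ and the system size, regardless of level spacings and mixing times. The polynomial is larger than in~\cite{CG}.
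\end{itemize}
The reason for the improvement is that the population of an energy level is a Boltzmann factor times an integer, up to normalization. The dynamics reveal the Boltzmann factor, so samples are needed only to find the integer.

\subsection{Prior work}

For shadow tomography without Hamiltonian access~\cite{Aar}, recent protocols use $\CO(\log^2(M)/\eps^2)$ copies in any dimension~\cite{JHL,GPSTW}. In that model $\Omega(1/\eps^2)$ copies are necessary even for one observable of a pure qubit, so low entropy alone does not help.

With Hamiltonian access, the closest work is~\cite{CG}. We use their protocol as a subroutine for the high-energy tail, and our lower bounds share their idea of hiding a few low-energy states in a large space. The single-trajectory estimators of~\cite{JLL,CJLY} also reuse Gibbs states, but their guarantees depend on how fast a Gibbs sampler decorrelates. Catalytic tomography~\cite{FGH,CK} and its trade-offs between copies and time~\cite{WY} concern unique gapped ground states. Table~\ref{tab} compares the sample complexities.

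There is a classical precedent for a $1/\eps$ rate. Given weighted samples from $r$ items together with their unnormalized weights, the total weight can be found to relative error $\eps$ from $\Theta(\sqrt r/\eps)$ samples by counting collisions~\cite{MPX,BT}. The quantum collision statistic that we use, the average of all pairwise swaps, comes from spectrum testing~\cite{OW,BOW}. O'Donnell and Wright~\cite{OW} also proved a nearly quadratic lower bound for telling rank $r$ from rank $r+1$, which is the effect behind our hard instances. Other borrowed tools are credited where they appear.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Promise & Measurements & Samples & Source\\
\midrule
None & either & $\Theta(L/\eps^2)$ & \cite{CG}\\
Unique gapped ground state & either & $1$ & \cite{FGH,CK}\\
\midrule
Rank $r$, tail $\tau\le c\eps$ & collective & $\Theta(\min\{r/\eps,\,L/\eps^2\})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
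Rank $r$, tail $\tau\ge100\eps$ & collective & $\Theta(\min\{r/\eps+\tau L/\eps^2,\,L/\eps^2\})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
Rank $r\le\eps^{-1/2}$, tail $\tau\le c\eps$ & single-copy & $\Theta(r^2/\eps)$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
$r$-fold ground space, $\eps\le c/r$ & collective & $\Theta(r^2)$ & Cor.~\ref{cor:ground}\\
$r$-fold ground space, $\eps\le c/r^2$ & single-copy & $\Theta(r^4)$ & Cor.~\ref{cor:ground}\\
\bottomrule
\end{tabular}
\caption{Sample complexity with black-box Hamiltonian evolution and constant failure probability. Here $L=\log_2(2M)$, $r\ge2$, and $c$ is a small constant. Our lower bounds hold under the conditions of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

\subsection{Problem setup}

Let $H$ be an $n$-qubit Hamiltonian, let $\beta>0$, and let $\rho=e^{-\beta H}/\tr[e^{-\beta H}]$ have eigenvalues $p_1\ge p_2\ge\cdots$. Let $A_1,\dots,A_M$ be Hermitian with $\norm{A_i}\le1$, and write
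\begin{align*}
L:=\log_2(2M),\qquad \CG(r,\tau):=\Big\{H:\ \sum_{j>r}p_j\le\tau\Big\}\quad(r\ge1,\ 0\le\tau\le1).
\end{align*}
The task is to estimate every $\tr[\rho A_i]$ within $\eps$, with overall success probability at least $2/3$. Taking medians over $\CO(\log(1/\delta))$ runs lowers the failure probability to $\delta$. The access model is that of~\cite{CG}:
\begin{itemize}
\item \textbf{(Samples.)} Independent copies of $\rho$.
\item \textbf{(Dynamics.)} Controlled $e^{-\ri Ht}$ for real $t$, at a cost of $|t|$ evolution time.
\item \textbf{(Observables.)} A block-encoding of each $A_i$ with $\mathrm{poly}(n)$ ancillas.
\end{itemize}
The protocol knows $\beta$, the promise $(r,\tau)$, and a bound on the norm of $H$, which we also denote by $\norm H$. It is not told the energies or the partition function. A \emph{single-copy} protocol may be adaptive and may use ancillas and dynamics freely, but it keeps only classical information from one sample to the next. A \emph{collective} protocol has no such restriction. The notation $\tCO$ hides factors polylogarithmic in the problem parameters and the implementation accuracy.

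\subsection{Main results}

\begin{thm}[Fewer samples at low entropy]\label{thm:upper}
There is a constant $c>0$ such that, for $H\in\CG(r,\tau)$, the task can be solved with
\begin{align*}
S&=\CO\Big(\frac{r}{\eps}+\frac{\tau L}{\eps^2}\Big)\quad\text{samples by a collective protocol, and}\\
S&=\CO\Big(\frac{r^2}{\eps}+\frac{\tau L}{\eps^2}\Big)\quad\text{samples by a single-copy protocol.}
\end{align*}
If $\tau\le c\eps$, the term $\tau L/\eps^2$ can be omitted from both bounds. The number of gates, the number of block-encoding calls, and the evolution time divided by $\beta$ are all $\mathrm{poly}(M,1/\eps,n,\log(2+\beta\norm H))$.
\end{thm}

\paragraph{Proof ideas.}
Within a degenerate or nearly degenerate level, the observables need not commute, and one sample does not reveal their averages over the level. We therefore add a weak random field $\sum_ix_iA_i$ to the Hamiltonian. The field is too weak to change the statistics of the samples, but it splits every low-lying degeneracy that the observables can detect. Afterwards, all $M$ observables compress to nearly scalar operators on each narrow low-energy window (Lemma~\ref{lem:field}). One sample from a window then reveals all $M$ scalars.

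Only the dimension $m_a$ of each window $a$ remains unknown. A collective measurement estimates it well enough to give the population of the window within $\CO(m_a/S)$. These errors sum to $\CO(r/S)$, with no union bound over observables. A single-copy protocol instead rounds ratios of observed frequencies to fractions with small denominators, which gives $\CO(r^2/S)$.

\paragraph{Tight sample bounds.}
Each term in Theorem~\ref{thm:upper} is needed.

\begin{thm}[Black-box lower bounds]\label{thm:lower}
There is a constant $C$ such that the following holds. Let $\beta>0$, $\eps\le1/200$, $M\ge1$, $r\ge2$, $n\ge C\log(L/\eps)$ and $2^{-n}\le\tau\le1$. Suppose a protocol uses at most $S$ samples and evolution time at most $\beta2^{n/6}$, and solves the task for all $M$-tuples of observables and all $H\in\CG(r,\tau)$ with $\beta\norm H\le2n$. Then:
\begin{enumerate}
\item[(a)] $S=\Omega(\min\{r/\eps,\,L/\eps^2\})$.
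\item[(b)] If $\tau\ge100\eps$, then $S=\Omega(\tau L/\eps^2)$.
\item[(c)] If the protocol is single-copy, then $S=\Omega(\min\{r^2/\eps,\,1/\eps^2\})$.
\end{enumerate}
Parts (a) and (b) hold even if the protocol is told the full spectrum of $H$.
\end{thm}

Thus, for negligible tails, the bound of~\cite{CG} becomes optimal exactly when the rank reaches order $L/\eps$. Single-copy measurements are optimal in their worst case, but for $r\le\eps^{-1/2}$ they lose a factor of $r$.

The instances for (a) and (b) have up to $L$ pairs of hidden $g$-dimensional subspaces, all at one energy. A random vector is deleted from one subspace of each pair. The observables reveal which subspaces have the holes, while locating a hole takes $\Omega(g^2)$ samples from its pair.

\paragraph{Consequences.}
The lower bounds in the next three statements are for evolution time at most $\beta2^{n/6}$, $\eps\le1/200$, and sufficiently large $n$. The upper bounds are achieved in polynomial time. The proofs are in Appendix~\ref{apx:cor}.

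\begin{cor}[The formula~\eqref{eq:formula}]\label{cor:formula}
Let $3\le D\le L/\eps$. Under the promise $\sum_j\min\{1,p_jL/\eps\}\le D$, the collective sample complexity is $\Theta(D/\eps)$.
\end{cor}

\begin{cor}[A temperature-dependent exponent]\label{cor:dos}
Fix $\kappa\ge1$ and $\alpha=\beta_c/\beta\in(0,1)$. Suppose that for each $E\ge0$ at most $\kappa e^{\beta_cE}$ eigenvalues of $H$ lie within $E$ of the ground energy. Then $\CO(L^\alpha/\eps^{1+\alpha})$ samples suffice for a collective protocol. This is optimal whenever $(L/(80\eps))^\alpha\ge2L$.
\end{cor}

\begin{cor}[Degenerate ground spaces]\label{cor:ground}
There is a constant $c>0$ such that the following holds for $r\ge2$. Suppose the ground space has dimension at most $r$, and the excited states have total Gibbs weight at most $c\eps/r$. Then for every $M$ and $\eps$, a collective protocol needs only $\CO(r^2)$ samples and a single-copy protocol only $\CO(r^4)$. These bounds are optimal for $\eps\le c/r$ and $\eps\le c/r^2$, respectively.
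\end{cor}

\section{Discussion}

Our results connect catalytic tomography of ground states to thermal shadow tomography. An exactly degenerate ground space keeps the main feature of the pure case, since a fixed stock of samples gives unlimited precision. Thermally populated excited states raise the cost to $1/\eps$ per state. The full $L/\eps^2$ appears only once about $L/\eps$ states are populated.

The improvement has a limited range. For a state spread over exponentially many levels, \eqref{eq:formula} is of order $L/\eps^2$ and nothing is gained. The improvement also costs time. For $\tau\le c\eps$, our bound on the evolution time of the collective protocol's read-out step is $\tCO(\beta M^3r^5/\eps^4)$, against $\tCO(\beta M/\eps^2)$ for the whole protocol of~\cite{CG}. We have not optimized this, and we do not know whether the optimal sample count is compatible with time nearly linear in $M$.

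Our lower bounds are worst-case over each promise class and use nonlocal black-box Hamiltonians, so a particular system may be easier. We have not determined the optimal dependence on the failure probability, the behavior for $c\eps<\tau<100\eps$, or the single-copy complexity for all $M$ when $\eps>1/r^2$.

\section{Methods}

We use one result of Chen and Gily\'en, restated in terms of the number of copies.

\begin{prop}[{\cite[Theorem 1]{CG}}]\label{prop:CG}
In the access model above, for any Hamiltonian, a polynomial-time single-copy protocol takes $N\ge1$ Gibbs samples and, with probability at least $0.99$, estimates all $M$ expectations within $\CO(\min\{1,\sqrt{L/N}\})$.
\end{prop}

We also use the stability of Gibbs states. If $\rho$ and $\rho'$ are the Gibbs states of $H$ and $H+V$, then
\begin{align}\label{eq:stable}
\norm{\rho-\rho'}_1\le\beta\norm V .
\end{align}
Indeed, the two relative entropies between $\rho$ and $\rho'$ sum to $\beta\tr[(\rho-\rho')V]\le\beta\norm V\norm{\rho-\rho'}_1$. By Pinsker's inequality this sum is at least $\norm{\rho-\rho'}_1^2$.

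\subsection{A weak random field removes the visible degeneracies}

For a projector $Q$, define the \emph{spread} of $A$ on $Q$ as the largest value of $\ev{\phi'}{A}-\ev{\phi}{A}$ over unit vectors $\phi,\phi'$ in the range of $Q$. The next lemma uses a random perturbation together with concavity, a device familiar from spin-glass theory~\cite{GG}. Here we apply it to partial sums of eigenvalues. Eigenvalues of Hamiltonians are listed in increasing order, with multiplicity.

\begin{lem}[Observables are nearly scalar on narrow windows]\label{lem:field}
Let $\lambda,\eps>0$, let $R\ge1$ be an integer, and put
\begin{align*}
w=\frac{\eps^2\lambda}{800MR^2}.
\end{align*}
Draw $x$ uniformly from $[-\lambda,\lambda]^M$ and set $H(x)=H+\sum_ix_iA_i$. With probability at least $0.99$ the following holds. For every interval of length at most $w$ containing one of the lowest $R$ eigenvalues of $H(x)$, every $A_i$ has spread at most $\eps$ on the spectral projector of that interval.
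\end{lem}

\begin{proof}
Let $E_j(x)$ be the $j$-th eigenvalue of $H(x)$. By Ky Fan's principle~\cite{Fan},
\begin{align*}
F_j(x):=E_1(x)+\dots+E_j(x)=\min\{\tr[\Pi H(x)]:\ \Pi\text{ a projector of rank }j\}.
\end{align*}
Hence $F_j$ is concave, and it is $j$-Lipschitz in each coordinate. Put $h=\eps\lambda/(200MR^2)$, so that $w=\eps h/4$. With $e_i$ the $i$-th coordinate vector, define
\begin{align*}
\Delta_{ij}(x)=2F_j(x)-F_j(x+he_i)-F_j(x-he_i)\ge0 .
\end{align*}
Fix all coordinates but $x_i$, and let $G(x_i)=F_j(x)-F_j(x-he_i)$. Then $|G|\le jh$ and $\Delta_{ij}=G(x_i)-G(x_i+h)$, so
\begin{align*}
\BE_{x_i}[\Delta_{ij}]=\frac1{2\lambda}\Big(\int_{-\lambda}^{-\lambda+h}G-\int_\lambda^{\lambda+h}G\Big)\le\frac{jh^2}{\lambda}.
\end{align*}
Apply Markov's inequality to the sum over $i\le M$ and $j\le\min\{R,2^n\}$. With probability at least $0.99$, each of these $\Delta_{ij}$ is at most $100MR^2h^2/\lambda=\eps h/2$.

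On this event, take an interval as in the statement. Let $j\le R$ be the index of its first eigenvalue, and let $\Pi$ project onto the $j-1$ eigenvectors below the interval. Let $\phi,\phi'$ be unit vectors in the spectral subspace of the interval. Both have energy at most $E_j(x)+w$. Using $\Pi+\proj\phi$ and $\Pi+\proj{\phi'}$ as trial projectors gives
\begin{align*}
F_j(x+he_i)&\le F_j(x)+w+h\,\tr[\Pi A_i]+h\ev{\phi}{A_i},\\
F_j(x-he_i)&\le F_j(x)+w-h\,\tr[\Pi A_i]-h\ev{\phi'}{A_i}.
\end{align*}
Adding these, $\ev{\phi'}{A_i}-\ev{\phi}{A_i}\le(\Delta_{ij}+2w)/h\le\eps$.
\end{proof}

\subsection{Labeling samples and reading out a window}

Write $H'=H(x)$. Controlled evolution under $H'$ for time $t$ can be simulated in the interaction picture~\cite{LW}. This uses $\tCO(|t|)$ evolution time under $H$ and $\tCO(1+M\lambda|t|)$ calls to a block-encoding of $\sum_ix_iA_i/(M\lambda)$.

A grid of spacing $w$ divides the energy axis into windows. Fix a grid point $E_*$, the \emph{cutoff}. Let $a$ range over the windows below $E_*$ that contain an eigenvalue of $H'$, and let $Q_a$ be their spectral projectors. Put
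\begin{align*}
m_a=\tr[Q_a],\qquad P=\sum_aQ_a,\qquad Q_\infty=I-P,\qquad \bar A_{a,i}=\tr[Q_aA_i]/m_a .
\end{align*}
The outcome of the projective measurement formed by the $Q_a$ and $Q_\infty$ is the \emph{label} of a sample. Sums over $a$ never include the label $\infty$.

\begin{lem}[Operations on windows]\label{lem:ops}
Suppose every eigenvalue of $H'$ below $E_*$ is at distance at least $\gamma$ from the grid, and all other eigenvalues are at least $E_*+\gamma$. Then the following can be implemented to any inverse-polynomial accuracy.
\begin{enumerate}
\item[(i)] The label can be computed coherently in $\tCO(1/\gamma)$ evolution time.
\item[(ii)] Suppose every $A_i$ has spread at most $\eps$ on $Q_a$. From one register in any state supported on $Q_a$, all $M$ numbers $\bar A_{a,i}$ can be estimated within $2\eps$, using $\tCO(M/\eps)$ calls to (i) and to the block-encodings.
\item[(iii)] For any $\Lambda\ge0$, controlled evolution under $H'+\Lambda P$ costs one controlled evolution under $H'$ and two calls to (i).
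\end{enumerate}
\end{lem}

\begin{proof}
For (i), run high-confidence phase estimation with precision $\gamma/2$, copy out the label of the estimate, and undo the phase estimation. By the separation assumption, each eigenvector receives its correct label except with probability $\eta$, at a cost logarithmic in $1/\eta$. The circuit is block diagonal in the eigenbasis, so it is within $\CO(\sqrt\eta)$ of the ideal isometry in operator norm.

For (ii), part (i) provides a block-encoding of $Q_a$, and hence of $B_i=Q_aA_iQ_a$. Simulate $B_i$~\cite{GSLW} and run high-confidence phase estimation with precision $\eps$. The result is within $\eps$ of an eigenvalue of $B_i$ on the range of $Q_a$. Every such eigenvalue is within $\eps$ of their mean $\bar A_{a,i}$. Since $B_i$ commutes with $Q_a$, the register stays supported on $Q_a$ and can be used for the next observable.

For (iii), $P$ commutes with $H'$, and $e^{-\ri t\Lambda P}$ is a phase that depends only on the label.
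\end{proof}

\subsection{Counting the states in a window}

The next lemma is the source of the $1/S$ convergence. It is proved in Appendix~\ref{apx:count}.

\begin{lem}[Estimating multiplicities]\label{lem:count}
Let $\sigma=\sum_au_aQ_a/Z+q_\infty\sigma_\infty$ be a state, where $\sigma_\infty$ is a state supported on $Q_\infty$, $q_\infty\le1/2$, and $\sum_am_a\le R$. Suppose $R$ is known, labels can be measured, and $u_a>0$ is known once label $a$ is seen. The numbers $Z$ and $m_a$ are unknown. Each of the following holds with probability at least $0.95$.
\begin{enumerate}
\item[(a)] From $S$ copies, an efficient collective measurement yields numbers $\hat m_a\ge0$ with
\[\sum_a\frac{u_a}{Z}|\hat m_a-m_a|=\CO(R/S).\]
A register with label $a$ remains supported on $Q_a$.
\item[(b)] If $S\ge10^4R^2$, the labels of $2S$ copies determine, up to a common positive factor, numbers $\hat m_a\ge0$ with
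\[\sum_a\frac{u_a}{Z}|\hat m_a-m_a|=\CO(R^2/S).\]
Each $|\hat m_a-m_a|$ is either zero or at least $1/R$.
\end{enumerate}
In both cases $\hat m_a=0$ for labels that were not seen.
\end{lem}

\subsection{The proof of Theorem~\ref{thm:upper}}

It suffices to achieve error $\CO(\eps)$ for $\eps\le10^{-6}$, with the second term of the sample bound omitted when $\tau\le\eps$. Rescaling $\eps$ then gives the theorem and fixes $c$. If $\tau<\eps$, raise $\tau$ to $\eps$. If $\tau>10^{-6}$ or $r>L/\eps$, Proposition~\ref{prop:CG} already gives the claim. So assume $\eps\le\tau\le10^{-6}$ and $r\le L/\eps$.

Let $S=\lceil r/\eps\rceil$ if $\tau=\eps$, and $S=\lceil r/\eps+\tau L/\eps^2\rceil$ otherwise. For the single-copy protocol, replace $r$ by $r^2$ in this definition. We will use at most $103S$ samples. Set
\begin{align*}
R=5r,\qquad\lambda=\frac{10^{-5}}{\beta MS},\qquad w=\frac{\eps^2\lambda}{800MR^2},\qquad\gamma=\frac{w}{200(R+1)}.
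\end{align*}
We analyze ideal operations and account for their implementation at the end.

\paragraph{Step 1: the field and the grid.}
Draw $x$ as in Lemma~\ref{lem:field} and let $H'=H(x)$, so that $\beta\norm{H'-H}\le10^{-5}/S$. Shift the grid by a uniformly random offset, as in consistent phase estimation~\cite{TS}. A given eigenvalue is within $\gamma$ of the grid with probability $2\gamma/w$. So, except with probability $0.02$, the conclusion of Lemma~\ref{lem:field} holds and the lowest $R+1$ eigenvalues of $H'$ are at least $\gamma$ from the grid.

Let $\rho'$ be the Gibbs state of $H'$. By Weyl's inequality its eigenvalues satisfy $p_j'\le2p_j$, so $\sum_{j>r}p'_j\le2\tau$. With $\theta=\tau/r$, it follows that
\begin{align}\label{eq:heavy}
\sum_{j:\,p'_j<\theta}p_j'\le3\tau,\qquad \#\{j:\ p'_j\ge\theta/2\}\le r+\frac{2\tau}{\theta/2}=R .
\end{align}

\paragraph{Step 2: the cutoff.}
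Take $N_0=\lfloor1/(300\tau)\rfloor\le S$ samples, which we analyze as copies of $\rho'$, and measure their energies under $H'$ to precision $w$. This amounts to drawing $N_0$ eigenvalues from the Gibbs distribution and reporting each within $w$. Let $E_{\max}$ be the largest eigenvalue drawn. Choose $E_*$ to be the first grid point exceeding the largest report by more than $w$. Then $E_{\max}<E_*\le E_{\max}+3w$.

By~\eqref{eq:heavy}, with probability at least $0.99$ every eigenstate drawn has $p'_j\ge\theta$. In that case every eigenstate below $E_*$ has $p_j'\ge\theta e^{-3\beta w}\ge\theta/2$, so there are at most $R$ of them. The first eigenvalue above $E_*$, if any, has index at most $R+1$. Step 1 therefore supplies all the hypotheses of Lemma~\ref{lem:ops}.

The expected weight of $\rho'$ strictly above $E_{\max}$ is the probability that one more draw would be the strict maximum. This is at most $1/(N_0+1)\le300\tau$. So with probability at least $0.99$ we have $\tr[\rho'Q_\infty]\le3\cdot10^4\tau$.

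Let $\sigma$ be the Gibbs state of the Hamiltonian obtained from $H'$ by moving each eigenvalue below $E_*$ to the midpoint $\bar E_a$ of its window. Then
\begin{align*}
\sigma=\sum_a\frac{u_a}{Z}Q_a+q_\infty\sigma_\infty,\qquad u_a=e^{-\beta(\bar E_a-E_*)},\qquad\sigma_\infty\propto Q_\infty e^{-\beta H'},\qquad q_\infty\le10^5\tau\le\tfrac1{10}.
\end{align*}
We analyze all later samples as copies of $\sigma$. By~\eqref{eq:stable}, both $\rho'$ and $\sigma$ are within $2\cdot10^{-5}/S$ of $\rho$ in trace norm. The substitutions thus change the success probability by less than $0.01$ in total, and $|\tr[(\rho-\sigma)A_i]|\le\eps$. It remains to estimate
\begin{align}\label{eq:target}
\tr[\sigma A_i]=(1-q_\infty)\sum_a\pi_a\bar A_{a,i}+q_\infty\bar A_{\infty,i},
\end{align}
where $\pi$ is the probability vector proportional to $(u_am_a)_a$ and $\bar A_{\infty,i}=\tr[\sigma_\infty A_i]$.

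\paragraph{Step 3: below the cutoff.}
Apply Lemma~\ref{lem:count}(a) in the collective case. In the single-copy case apply Lemma~\ref{lem:count}(b), which is allowed because $S\ge10^6r^2$. Let $\hat\pi$ be the normalization of $(u_a\hat m_a)_a$, or zero if that vector vanishes. A common factor in the $\hat m_a$ does not affect $\hat\pi$. Normalizing two nonnegative vectors $y,y'$ leaves them at $\ell_1$ distance at most $2\norm{y-y'}_1/\norm y_1$. Since $\sum_au_am_a/Z\ge1/2$, our choice of $S$ gives $\norm{\hat\pi-\pi}_1=\CO(\eps)$.

For each label $a$ that was seen, apply Lemma~\ref{lem:ops}(ii) to one register with that label. This yields $\hat A_{a,i}$ within $2\eps$ of $\bar A_{a,i}$ for all $i$. The collective protocol does this after counting. The single-copy protocol does it when the label first appears.

\paragraph{Step 4: above the cutoff.}
Let $N_\infty$ be the number of labels $\infty$ among the first $S$ samples of Step 3, and put $\hat q=N_\infty/S$. By the inequalities of Chebyshev and Markov, except with probability $0.02$,
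\begin{align*}
|\hat q-q_\infty|\le10\sqrt{q_\infty/S}=\CO(\eps),\qquad\hat q\le100q_\infty=\CO(\tau).
\end{align*}
Now label further samples until $N_\infty$ of them have received the label $\infty$. The expected number needed is at most $S$, so aborting after $100S$ costs probability $0.01$. Feed these copies of $\sigma_\infty$, one at a time, to the protocol of Proposition~\ref{prop:CG} for the Hamiltonian $H'+\Lambda P$, where $\Lambda=\beta^{-1}\ln(1000S/\eps)$. Let $\hat A_{\infty,i}$ be its outputs, clipped to $[-1,1]$, or zero if $N_\infty=0$.

If $q_\infty<\eps$, then $\hat q\,|\hat A_{\infty,i}-\bar A_{\infty,i}|\le200\eps$ whatever the outputs are. Otherwise, the Gibbs state of $H'+\Lambda P$ has weight at most $2e^{-\beta\Lambda}/q_\infty\le1/(500S)$ on $P$, and conditioned on $Q_\infty$ it equals $\sigma_\infty$. Since $N_\infty\le S$, Proposition~\ref{prop:CG} then shows that, except with probability $0.02$, for all $i$,
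\begin{align*}
\hat q\,|\hat A_{\infty,i}-\bar A_{\infty,i}|=\CO\Big(\eps+\min\big\{\hat q,\sqrt{\hat qL/S}\big\}\Big)=\CO\Big(\eps+\min\big\{\tau,\sqrt{\tau L/S}\big\}\Big)=\CO(\eps).
\end{align*}
The last equality uses $\tau=\eps$ or $S\ge\tau L/\eps^2$.

\paragraph{Step 5: the output.}
Output $(1-\hat q)\sum_a\hat\pi_a\hat A_{a,i}+\hat q\hat A_{\infty,i}$. Its distance from~\eqref{eq:target} is at most
\begin{align*}
2\eps+\norm{\hat\pi-\pi}_1+2|\hat q-q_\infty|+\hat q\,|\hat A_{\infty,i}-\bar A_{\infty,i}|=\CO(\eps).
\end{align*}
The failure probabilities above sum to less than $0.2$. The quantities $S$, $R$ and $1/(\beta\gamma)=\CO(M^2SR^3/\eps^2)$ are polynomial in $M$ and $1/\eps$. We therefore make polynomially many calls to operations of polynomial cost. Implementing each of them to a small enough inverse-polynomial error, including the rounding of $x$ and of the offset, adds at most $0.01$ to the failure probability. \qed

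\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}
\small
\bibitem{Aar} S. Aaronson. Shadow tomography of quantum states. STOC 2018.
\bibitem{BOW} C. B\u{a}descu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.
\bibitem{BT} L. Beretta, J. T\v{e}tek. Better sum estimation via weighted sampling. arXiv:2110.14948.
\bibitem{CG} C.-F. Chen, A. Gily\'en. Efficiently estimating quantum thermal properties from exponentially fewer samples. arXiv:2603.16845.
\bibitem{CK} C.-F. Chen, R. King. Catalytic tomography of ground states. arXiv:2512.10247.
\bibitem{CJLY} H. Chen, J. Jiang, B. Li, L. Ying. Thermal expectation estimation via single-trajectory Gibbs sampling with non-destructive measurements. arXiv:2603.21595.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.
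\bibitem{Fan} K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc. Natl. Acad. Sci. USA 35, 1949.
\bibitem{FGH} E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, P. Shor. Quantum state restoration and single-copy tomography for ground states of Hamiltonians. Phys. Rev. Lett. 105, 190503, 2010.
\bibitem{GG} S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. J. Phys. A 31, 1998.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
\bibitem{JHL} F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem{JLL} J. Jiang, J. Leng, L. Lin. Predicting properties of quantum thermal states from a single trajectory. arXiv:2602.12539.
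\bibitem{LW} G. H. Low, N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.
\bibitem{Mar} M. Marcus. The permanent analogue of the Hadamard determinant theorem. Bull. Amer. Math. Soc. 69, 1963.
\bibitem{MPX} R. Motwani, R. Panigrahy, Y. Xu. Estimating sum by weighted sampling. ICALP 2007.
\bibitem{OWa} R. O'Donnell, C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. Preprint, 2025.
\bibitem{OW} R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015.
\bibitem{TS} A. Ta-Shma. Inverting well conditioned matrices in quantum logspace. STOC 2013.
\bibitem{WY} K. Wada, N. Yoshioka. Copy-scarce learning of ground states. arXiv:2609.38513.
\bibitem{Zha} M. Zhandry. Quantum lightning never strikes the same state twice. EUROCRYPT 2019.
\end{thebibliography}

\appendix

\section{Estimating multiplicities: proof of Lemma~\ref{lem:count}}\label{apx:count}

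Let $q_a=u_am_a/Z$ be the probability of label $a$. Given its label, a register is in the state $Q_a/m_a$.

\begin{proof}[Proof of part (a)]
Fix $a$, write $m=m_a$, and let $N\sim\mathrm{Bin}(S,q_a)$ be the number of registers with label $a$. If $N\le1$, set $\hat m=N$. Otherwise measure
\begin{align*}
U=\binom N2^{-1}\sum_{s<t}\mathrm{SWAP}_{st}
\end{align*}
on these registers and set $\hat m=1/\max\{U,1/N\}$. The sum of all transpositions has integer spectrum, so $U$ can be measured efficiently by phase estimation. It commutes with $Q_a^{\otimes N}$, which gives the claim about supports.

On $(Q_a/m)^{\otimes N}$, a transposition has expectation $1/m$. A product of two distinct transpositions has expectation $1/m^2$, whether or not they overlap. The terms of $U$ are thus uncorrelated, and
\begin{align*}
\BE[U\mid N]=1/m,\qquad\mathrm{Var}[U\mid N]\le\binom N2^{-1}\le4/N^2 .
\end{align*}
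We claim that
\begin{align}\label{eq:mhat}
\BE\big[|\hat m-m|\ \big|\ N\big]\le\frac{40m^2}{N+1}.
\end{align}
Always $0\le\hat m\le N$. If $N\le2m$, then $|\hat m-m|\le m\le3m^2/(N+1)$. Now let $N>2m$. When $U\ge1/(2m)$ we have $\hat m=1/U$ and $|\hat m-m|\le2m^2|U-1/m|$, which contributes at most $4m^2/N$ to the expectation. The opposite event has probability at most $16m^2/N^2$ by Chebyshev's inequality, and on it $|\hat m-m|\le N$. The total is at most $20m^2/N$, proving~\eqref{eq:mhat}.

A binomial variable satisfies $\BE[1/(N+1)]\le1/(Sq_a)$. Since $u_a/Z=q_a/m_a$,
\begin{align*}
\BE\sum_a\frac{u_a}{Z}|\hat m_a-m_a|\le\sum_a\frac{q_a}{m_a}\cdot\frac{40m_a^2}{Sq_a}\le\frac{40R}{S}.
\end{align*}
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $b\ne\infty$ be the most frequent finite label among the first $S$ samples. The variances of the empirical frequencies sum to at most $1/S$. So with probability at least $0.99$, every frequency is accurate to $10/\sqrt S\le1/(10R)$. Since $\max_aq_a\ge1/(2R)$, we then have $q_b\ge\frac12\max_aq_a\ge1/(4R)$. Condition on such a choice of $b$.

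Let $N_a$ be the label counts in the other $S$ samples, and write $N_a=Sq_a(1+\xi_a)$. Then $\BE[\xi_a^2]\le1/(Sq_a)$. The event $\mathcal E=\{|\xi_b|\le1/2\}$ fails with probability at most $16R/S\le0.01$. On $\mathcal E$ define
\begin{align*}
y_a=\frac{N_a/u_a}{N_b/u_b}=\frac{m_a}{m_b}\cdot\frac{1+\xi_a}{1+\xi_b}.
\end{align*}
Let $\hat y_a$ be a nearest nonnegative fraction to $y_a$ with denominator at most $R$, and put $\hat m_a=m_b\hat y_a$. The protocol knows the $\hat y_a$, and $m_b$ is the unknown common factor.

The true ratio $y_a^*=m_a/m_b$ is itself such a fraction, so $|\hat y_a-y_a^*|\le2|y_a-y_a^*|$. If $\hat y_a\ne y^*_a$, the two fractions differ by at least $1/(Rm_b)$. This proves the last assertion of (b), and it also gives
\begin{align*}
|\hat m_a-m_a|\le Rm_b^2\,|\hat y_a-y_a^*|^2\le4Rm_a^2\Big(\frac{\xi_a-\xi_b}{1+\xi_b}\Big)^2\le32Rm_a^2(\xi_a^2+\xi_b^2).
\end{align*}
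Since $q_b\ge q_a/2$, we have $\BE[\xi_a^2+\xi_b^2]\le3/(Sq_a)$. Therefore
\begin{align*}
\BE\Big[\mathbf 1_{\mathcal E}\sum_a\frac{u_a}{Z}|\hat m_a-m_a|\Big]\le\sum_a\frac{96Rm_a}{S}\le\frac{96R^2}{S},
\end{align*}
and we conclude by Markov's inequality.
\end{proof}

\section{Sample optimality in the black-box model}\label{apx:lower}

All hard instances have the following form. Split the computational basis into at least $2L+1$ blocks of equal dimension $d\ge2^{4n/5}$, and let $I_a$ project onto block $a$. Each block has a known weight $u_a\in[e^{-2n},1]$ and a multiplicity $m_a\ge0$, with $Z_0:=\sum_au_am_a\ge1$. Unused blocks have $m_a=0$. Draw independent Haar-random projectors $\Pi_a\le I_a$ of rank $m_a$, and set
\begin{align}\label{eq:hard}
\beta H=\sum_a\ln(1/u_a)\,\Pi_a+2n\Big(I-\sum_a\Pi_a\Big),\qquad\rho_0=\frac1{Z_0}\sum_au_a\Pi_a .
\end{align}
Then $\beta\norm H\le2n$. The Gibbs state has weight at most $2^ne^{-2n}\le2^{-n}$ outside $\sum_a\Pi_a$, and it is within trace distance $2^{-n}$ of $\rho_0$. In particular, a correct output is within $2\eps$ of the expectations in $\rho_0$. The observables will be fixed combinations of the $I_a$, so their block-encodings reveal nothing about the instance.

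We may assume $S\le L/\eps^2$, and all multiplicities will be at most $1/\eps$. Put $d'=\lfloor\sqrt d\rfloor$. For $n\ge C\log(L/\eps)$ with $C$ large, the blocks above exist, $d'$ exceeds every multiplicity, and
\begin{align}\label{eq:small}
S2^{-n},\qquad n2^{-n/30},\qquad S/\sqrt{\eps d'},\qquad S^2/d'\qquad\text{are all at most }10^{-3}.
\end{align}

\subsection{The dynamics do not reveal the multiplicities}

We enlarge each hidden subspace to a random superspace, an idea from subspace hiding~\cite{Zha}, and apply the hybrid argument of~\cite{BBBV}. Given $\Pi_a$, let $W_a$ be a uniformly random projector of rank $d'$ with $\Pi_a\le W_a\le I_a$. Define $\widetilde H$ as in~\eqref{eq:hard}, with $W_a$ in place of $\Pi_a$. In the \emph{modified experiment}, the protocol receives copies of $\rho_0$ and evolves under $\widetilde H$.

\begin{lem}\label{lem:hide}
Fix the $\Pi_a$. If the evolution time is at most $\beta2^{n/6}$, the output distribution of the modified experiment, averaged over the $W_a$, is within total variation distance $0.01$ of that of the true experiment.
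\end{lem}

\begin{proof}
Replacing the samples by $\rho_0$ costs $S2^{-n}$. Purify the samples and defer all measurements. The protocol is then a sequence of fixed unitaries and controlled evolutions of fixed durations $t_k$, with $\sum_k|t_k|\le2\beta2^{n/6}$. The factor two covers adaptively chosen durations, which are approximated arbitrarily well by short controlled steps of both signs.

Let $Y=\sum_a(W_a-\Pi_a)$. This is a projector with $\BE[Y]\le(d'/d)I\le2^{-2n/5}I$. The Hamiltonians $H$ and $\widetilde H$ commute. Their difference is supported on $Y$ and has norm at most $2n/\beta$. Hence, with or without a control qubit,
\begin{align*}
\norm{(e^{-\ri Ht}-e^{-\ri\widetilde Ht})\psi}\le\frac{2n|t|}{\beta}\norm{Y\psi}.
\end{align*}
Let $\psi_k$ be the state just before the $k$-th evolution in the run that uses $H$. It does not depend on the $W_a$, so $\BE\norm{Y\psi_k}\le2^{-n/5}$. By telescoping, the expected distance between the two final vectors is at most $\sum_k(2n|t_k|/\beta)2^{-n/5}\le4n2^{-n/30}$. Now use~\eqref{eq:small}.
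\end{proof}

The same joint distribution arises by drawing the $W_a$ first and then a uniformly random $\Pi_a\le W_a$. The law of the $W_a$ does not depend on the multiplicities. Conditioned on the $W_a$, the modified experiment is therefore a fixed measurement applied to $\rho_0^{\otimes S}$.

\subsection{A missing vector is hard to locate}

The following is a $\chi^2$ computation for a mixture, in the style of the quantum Ingster--Suslina method of~\cite{OWa}.

\begin{lem}\label{lem:hole}
Let $\Gamma_0,\Gamma_1$ be mutually orthogonal projectors of rank $g\ge1$, and let $\Gamma=\Gamma_0+\Gamma_1$. Let $p>0$, and let $\omega\ge0$ be supported off $\Gamma$ with $\tr[\omega]=1-(2g-1)p$. For $z\in\{0,1\}$ define
\begin{align*}
\rho_v=\omega+p(\Gamma-\proj v),\qquad\bar\rho_z=\BE_v[\rho_v^{\otimes S}],
\end{align*}
where $v$ is a uniformly random unit vector in the range of $\Gamma_z$. If $S\le g/(1000p)$, then $\frac12\norm{\bar\rho_0-\bar\rho_1}_1\le0.05$.
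\end{lem}

\begin{proof}
Let $\sigma=\omega+p\frac{2g-1}{2g}\Gamma$, and take inverses on its support. Let $v,v'$ be independent uniformly random unit vectors in the range of $\Gamma_z$, and put $X=|\langle v|v'\rangle|^2$. Then
\begin{align*}
0\le\tr[\rho_v\sigma^{-1}\rho_{v'}]=1-(2g-1)p+\frac{2gp}{2g-1}(2g-2+X)=1+p\,\frac{2gX-1}{2g-1}\le e^{2pX}.
\end{align*}
The moments of $X$ are $\BE[X^k]=k!/(g(g+1)\cdots(g+k-1))\le k!/g^k$. By the Cauchy--Schwarz inequality,
\begin{align*}
\norm{\bar\rho_z-\sigma^{\otimes S}}_1^2\le\tr[\bar\rho_z(\sigma^{-1})^{\otimes S}\bar\rho_z]-1\le\BE[e^{2SpX}]-1\le\frac1{1-2Sp/g}-1\le0.05^2 .
\end{align*}
The state $\sigma$ does not depend on $z$, so the triangle inequality gives the claim.
\end{proof}

\subsection{Single-copy measurements see only the block populations}

The one-sided bound in the next proof follows the purity-testing lower bound of~\cite{CCHL}.

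\begin{lem}\label{lem:single}
Fix the $W_a$, let $q_a=u_am_a/Z_0$, and let $\sigma=\sum_aq_aW_a/d'$. For any fixed single-copy measurement strategy, the outcome distributions on $\BE_\Pi[\rho_0^{\otimes S}]$ and on $\sigma^{\otimes S}$ are within total variation distance $0.01$.
\end{lem}

\begin{proof}
Generate $\Pi_a$ as the projector onto the span of independent uniformly random unit vectors $v_{a,1},\dots,v_{a,m_a}$ in the range of $W_a$. If $G_a$ is their Gram matrix, then
\begin{align*}
\BE\Big\lVert\sum_k\proj{v_{a,k}}-\Pi_a\Big\rVert_1=\BE\norm{G_a-I}_1\le\sqrt{m_a\,\BE\norm{G_a-I}_2^2}\le m_a\sqrt{m_a/d'} .
\end{align*}
So replacing $\rho_0$ by $\rho_1=\sum_{a,k}(u_a/Z_0)\proj{v_{a,k}}$ in all $S$ samples costs at most $S/\sqrt{\eps d'}$.

Each POVM element of a single-copy strategy is a nonnegative combination of projectors onto product vectors $\psi=\psi_1\otimes\dots\otimes\psi_S$. Expand $\ev{\psi}{\rho_1^{\otimes S}}$ as a sum over assignments of a pair $(a,k)$ to each sample. If $J$ is the set of samples assigned to $(a,k)$, the Haar moment formula gives
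\begin{align*}
\BE\prod_{t\in J}|\langle\psi_t|v_{a,k}\rangle|^2=\frac{\mathrm{per}\big(\langle\psi_s|W_a|\psi_t\rangle\big)_{s,t\in J}}{d'(d'+1)\cdots(d'+|J|-1)}\ge\prod_{t\in J}\frac{\ev{\psi_t}{W_a}}{d'+S}.
\end{align*}
Here we used that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Mar}. Multiplying over the independent vectors and summing over assignments,
\begin{align*}
\BE\ev{\psi}{\rho_1^{\otimes S}}\ge(1+S/d')^{-S}\ev{\psi}{\sigma^{\otimes S}}\ge(1-S^2/d')\ev{\psi}{\sigma^{\otimes S}}.
\end{align*}
Every outcome thus keeps at least a $1-S^2/d'$ fraction of its probability under $\sigma^{\otimes S}$. The total variation distance is then at most $S^2/d'$, and~\eqref{eq:small} completes the proof.
\end{proof}

\subsection{Assembling the proof of Theorem~\ref{thm:lower}}

\paragraph{Parts (a) and (b).}
Let $K$ and $g$ be integers with $1\le K\le L$ and $1\le g\le1/(80\eps)$. Put
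\begin{align*}
p=20\eps/K,\qquad\mu=K(2g-1)p\le40\eps g\le1/2,\qquad u=p/(1-\mu).
\end{align*}
Use one block with weight $1$ and multiplicity $1$, and $2K$ blocks $(j,0),(j,1)$ with weight $u$, for $j\le K$. For a uniformly random $z\in\{0,1\}^K$, give block $(j,z_j)$ multiplicity $g-1$ and block $(j,1-z_j)$ multiplicity $g$. Then $\rho_0$ has one eigenvalue $1-\mu$ and $K(2g-1)$ eigenvalues $p$. Its rank is at most $2Kg$, and the spectrum of $H$ does not depend on $z$.

Take the $2^{K-1}\le M$ observables
\begin{align*}
A_s=\sum_js_j(I_{j,1}-I_{j,0}),\qquad s\in\{\pm1\}^K,\quad s_1=1,\qquad\text{for which}\quad\tr[\rho_0A_s]=p\sum_js_j(-1)^{z_j}.
\end{align*}
From the protocol's output, choose a string $z'$ whose predicted values are all within $2\eps$ of the estimates, or any string if there is none. If the protocol succeeds, then $z$ is one such string. Maximizing the difference of predictions over $\pm s$ gives $2p\,|z\oplus z'|\le4\eps$, so $|z\oplus z'|\le K/10$. Hence
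\begin{align}\label{eq:ham}
\BE|z\oplus z'|\le\tfrac23\cdot\tfrac K{10}+\tfrac13K=0.4K .
\end{align}

Now suppose $S\le g/(1000p)$. Fix $j$ and consider the modified experiment. Generate the projectors of pair $j$ by drawing rank-$g$ projectors $\Gamma_0\le W_{j,0}$ and $\Gamma_1\le W_{j,1}$, and then deleting a uniformly random vector from $\Gamma_{z_j}$. Condition on everything except $z_j$ and this vector. The bit $z_j$ is still uniform, and the samples are as in Lemma~\ref{lem:hole}. Thus $\Pr[z_j'\ne z_j]\ge0.475$. By Lemma~\ref{lem:hide}, this probability is at least $0.465$ in the true experiment. Summing over $j$ contradicts~\eqref{eq:ham}. We conclude that
\begin{align}\label{eq:main}
S>\frac{g}{1000p}=\Omega\Big(\frac{Kg}{\eps}\Big).
\end{align}

For (a), take $K=\min\{\lfloor L\rfloor,\lfloor r/2\rfloor\}$ and $g=\lfloor\min\{r/(2K),1/(80\eps)\}\rfloor$. The instances lie in $\CG(r,2^{-n})$, and $Kg=\Omega(\min\{r,L/\eps\})$.

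For (b), take $K=\lfloor L\rfloor$ and $g=\lfloor\tau/(80\eps)\rfloor$. The weight outside the ground state is at most $\tau/2+2^{-n}\le\tau$, and $Kg=\Omega(\tau L/\eps)$.

\paragraph{Part (c).}
For $r<5$ the claim follows from (a). Otherwise, let $g\ge1$ be the largest integer with $2g+3\le r$ and $20\eps(g+1)(g+2)\le1$. Then $g=\Theta(\min\{r,\eps^{-1/2}\})$. Put $G=(g+1)(g+2)$ and $u=20\eps G$.

Use two blocks with weights $1$ and $u$ and multiplicities $\nu+1$ and $\nu$, where $\nu\in\{g,g+1\}$ is unknown. These instances lie in $\CG(r,2^{-n})$. The only observable is the projector onto the second block. Its expectation in $\rho_0$ is
\begin{align*}
\mu_\nu=\frac{y_\nu}{1+y_\nu}\in\Big[\frac u4,\frac12\Big],\qquad\text{where}\quad y_\nu=\frac{u\nu}{\nu+1}.
\end{align*}
Since $y_{g+1}-y_g=u/G$, the difference $\mu_{g+1}-\mu_g$ lies between $u/(4G)=5\eps$ and $u/G$. A correct output therefore determines $\nu$.

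By Lemmas~\ref{lem:hide} and~\ref{lem:single}, the protocol still finds $\nu$ with probability at least $2/3-0.02$ when it evolves under $\widetilde H$ and receives the states $\sigma$ of Lemma~\ref{lem:single}. That experiment can be simulated from $S$ tosses of a coin of bias $\mu_\nu$. The relative entropy between the two coins is at most
\begin{align*}
\frac{(\mu_{g+1}-\mu_g)^2}{\mu_g(1-\mu_g)}\le\frac{8u}{G^2}.
\end{align*}
By additivity of relative entropy and Pinsker's inequality,
\begin{align}\label{eq:single}
S=\Omega(G^2/u).
\end{align}
For our choice of $u$ this is $\Omega(g^2/\eps)=\Omega(\min\{r^2/\eps,1/\eps^2\})$. \qed

\section{Proofs of the corollaries}\label{apx:cor}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
Under the promise, at most $D$ eigenvalues are at least $\eps/L$, and the others sum to at most $\eps D/L$. So $H\in\CG(\lfloor D\rfloor,\eps D/L)$, and Theorem~\ref{thm:upper} gives $\CO(D/\eps)$. Conversely, once $2^{-n}\le\eps/L$, every $H\in\CG(\lfloor D\rfloor-1,2^{-n})$ satisfies the promise. Theorem~\ref{thm:lower}(a) then gives $\Omega(D/\eps)$.
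\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dos}]
The assumption gives $p_j\le e^{-\beta(E_j-E_1)}\le(\kappa/j)^{1/\alpha}$. With $J=\kappa(L/\eps)^\alpha$,
\begin{align*}
\sum_j\min\{1,p_jL/\eps\}\le\int_0^\infty\min\{1,(J/y)^{1/\alpha}\}\,\mathrm dy=\frac J{1-\alpha},
\end{align*}
and the upper bound follows as in Corollary~\ref{cor:formula}.

For the lower bound, use the instances behind~\eqref{eq:main} with $K=\lfloor L\rfloor$ and $g=\lfloor(L/(80\eps))^\alpha/(2K)\rfloor$. The hypothesis and $K\le L\le2K$ ensure $1\le g\le1/(80\eps)$. Since $u\le80\eps/L$, the number of states up to the first excited energy $\beta^{-1}\ln(1/u)$ is at most $2Kg\le u^{-\alpha}$, as the promise requires. To meet the promise at the top level too, raise the penalty $2n$ in~\eqref{eq:hard} to $2n/\alpha$. This only multiplies the error term in Lemma~\ref{lem:hide} by $1/\alpha$, which is harmless for large $n$. Now~\eqref{eq:main} gives $\Omega(L^\alpha/\eps^{1+\alpha})$.
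\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ground}]
For the upper bounds, follow the proof of Theorem~\ref{thm:upper} with $R=r$ and the weaker field $\lambda=10^{-5}\eps/(\beta MS)$. Take $S=C'r^2$ in the collective case and $S=C'r^4$ in the single-copy case, for a large constant $C'$.

For small $c$, the promise forces a gap of at least $1/\beta$ above the ground space. In Step 2, measure the energy of one sample, and let $E_*$ be the first grid point exceeding the report by $1/(2\beta)$. With probability at least $0.99$ the sample comes from the perturbed ground levels, and then exactly those levels lie below $E_*$. We have $q_\infty=\CO(\eps)$, so we skip Step 4 and set $\hat q=0$.

Every window now has $u_a/Z\ge1/(2r)$. Lemma~\ref{lem:count}(a) gives $\sum_a|\hat m_a-m_a|=\CO(r^2/S)<1/2$, so rounding to integers recovers every $m_a$. Lemma~\ref{lem:count}(b) gives $\sum_a|\hat m_a-m_a|=\CO(r^3/S)<1/r$, which forces $\hat m_a=m_a$ for all $a$. In both cases $\hat\pi=\pi$. The remaining errors are $\CO(\eps)$, and we rescale $\eps$ as before.

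For the lower bounds we may assume that $r$ is large. (For bounded $r$ it suffices that one sample is needed, which Lemma~\ref{lem:hide} shows for a ground state hidden in one of two blocks.) In the collective case, use the construction behind~\eqref{eq:main} with $K=1$, $g=\lfloor r/2\rfloor$, $u=1$, and without the extra block, so that $p=1/(2g-1)$. The argument needs only $p\ge20\eps$, which holds for $\eps\le c/r$. It gives $S>g/(1000p)=\Omega(r^2)$. In the single-copy case, use the construction behind~\eqref{eq:single} with $g=\lfloor(r-3)/2\rfloor$ and $u=1$. That argument needs only $u/(4G)\ge5\eps$, which holds for $\eps\le c/r^2$. It gives $S=\Omega(r^4)$. In both families the ground space has dimension at most $r$ and the excited weight is at most $2^{-n}$, so the promise holds for large $n$.
\end{proof}

\end{document}
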